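# The Sample Size Required for Efficient Estimation under a Variation Norm Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

A bound on the variation norm of the nuisance parameters makes efficient estimation possible in every fixed dimension $d$. The known rates, however, are informative only when the sample size $n$ is at least exponential in $d$. We determine the sample size that is actually required for the treatment specific mean, and thereby for the average causal effect.

Let the outcome regression have variation norm at most $M$, where $M$ is at most polynomial in $d$, and let the covariates have a bounded density with respect to a product measure. The critical sample size is

$$n^*=d^{\,\log_2(dM^2)}.$$

Write $n=(n^*)^\theta$. For $\theta>1$, a one-step targeted minimum loss-based estimator (TMLE) with balancing weights is root-$n$ consistent, assuming only positivity of the propensity score. It is efficient whenever that score is estimated consistently, at any rate. For $0<\theta<1$, the minimax error is $n^{-1/2}(dM^2)^{(1-\theta)/2+o(1)}$, and the same estimator attains it. For fixed $M$, the critical dimension is therefore $2^{(1+o(1))\sqrt{\log_2 n}}$.

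The lower bound holds even if the covariate distribution is known and the variation norm of the propensity score is at most an arbitrarily small power of $n$. If that norm is also bounded by $M$, the critical sample size lies between $(n^*)^{1/3}$ and $n^*$. We also prove efficiency at quasi-polynomial sample sizes for a class of strongly dependent covariates, and for all covariate distributions up to dimension nearly $(\log n)^3$.

## 1 Introduction

We study the estimation of a treatment specific mean from $n$ independent observations, adjusting for $d$ covariates. Some restriction on the nuisance parameters is unavoidable (Robins and Ritov, 1997). Van der Laan (2015) identified one that works in every fixed dimension. If the nuisance parameters have finite variation norm, then empirical risk minimization under a bound on that norm converges faster than $n^{-1/4}$, and the resulting TMLE is efficient. This initial estimator is now called the highly adaptive lasso (HAL).

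Whether this overcomes the curse of dimensionality depends on how $n$ has to grow with $d$. That article bounds the second order remainder at the rate $n^{-1/2-1/(4d+4)}$, which is $o(n^{-1/2})$ only if $d=o(\log n)$. Later work gives HAL the rate $n^{-1/3}$ times a power of $\log n$ that is linear in $d$ (Bibaut and van der Laan, 2019; Fang et al., 2021; Ki and Guntuboyina, 2026). Even if their dimension dependent constants are ignored, these bounds beat $n^{-1/4}$ only for $d=O(\log n/\log\log n)$. They leave open whether the required sample size is polynomial or exponential in $d$.

We show that it is neither, and we find it. For covariates with a bounded density with respect to a product measure, root-$n$ estimation becomes possible at $n=d^{(1+o(1))\log_2(dM^2)}$, where $M$ bounds the variation norm of the outcome regression. Theorem 2 gives an efficient estimator above this threshold and the exact exponent of the minimax error below it. No bound is placed on the order of interactions or on the number of relevant covariates.

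Our estimator is a targeted version of the augmented minimax linear estimator of Hirshberg and Wager (2021), who obtain efficiency over a fixed Donsker class. The link between variation norms and Kolmogorov–Smirnov balance is discussed by Ben-Michael et al. (2021). What is new here is the sharp dependence on dimension. Our lower bound compares mixtures, as in Robins et al. (2009), but the perturbations overlap instead of having disjoint supports.

Dimension dependence for the same function class has also been studied in numerical integration (Heinrich et al., 2001). The closest recent work is Dick (2026), who obtains lower bounds from products of centered indicators, and Dick and Pillichshammer (2026), who obtain quasi-polynomial upper bounds from truncated inclusion–exclusion. We use relatives of these devices in Lemmas 5 and 8. The sharp constant comes from different arguments, in Lemmas 1 and 4.

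### 1.1 Organization of the article

Section 2 defines the models. Section 3 approximates the HAL basis functions by a linear space. Section 4 defines the TMLE and bounds its remainder in terms of such an approximation. Section 5 proves the lower bounds, and Section 6 combines these results into the main theorem. Section 7 treats dependent covariates, and Section 8 lists what remains open. The appendix contains two empirical process lemmas and two further approximation lemmas.

### 1.2 General idea

A function of variation norm $M$ is a signed mixture, of total mass $M$, of orthant indicators. The bias of a weighting estimator is thus at most $M$ times the largest imbalance of an orthant. Inverse probability weights leave an imbalance of about $\sqrt{d/n}$.

A small change in the weights can balance nearly $n$ further functions. This covers the interactions of order at most $k$, where $d^k\approx n$. For independent covariates, the interactions of order above $k$ contribute at most $2^{-k}$ to the squared norm of any orthant indicator. The remaining bias is about $M\sqrt{d\,2^{-k}/n}$. It is negligible when $2^k\gg dM^2$, which gives the threshold.

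For the converse, we add many orthant indicators with random signs to the outcome regression. We add their interactions of order $k$, with the same signs, to the propensity score. Each orthant is drawn from exponentially many candidates, so each propensity perturbation can have norm of order $\sqrt{d/n}$ without being located. The confounding is spread over $d^k\gg n$ directions, so it cannot be detected in aggregate either.

## 2 The estimation problem, and definitions

**Data and target parameter:** We observe $n$ independent copies of $O=(W,A,Y)\sim P_0$, with $W\in[0,1]^d$ and $A,Y\in\{0,1\}$. Let $\Lambda_0$ be the distribution of $W$, and let

$$\bar Q_0(w)=E_0(Y\mid A=1,W=w),\qquad \bar G_0(w)=P_0(A=1\mid W=w).$$

The target is $\psi_0=\Psi(P_0)=\int\bar Q_0\,d\Lambda_0$. Its nonparametric efficient influence curve is

$$D^*(P_0)=\frac{A}{\bar G_0}(Y-\bar Q_0)+\bar Q_0-\psi_0.$$

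We write $P_n$ for the empirical mean and $\|f\|_n^2=P_nf^2$. We identify a function on the sample with its vector of values.

**Variation norm:** For $u\in[0,1]^d$, let $\phi_u(w)=I(w_j\ge u_j\text{ for all }j)$. A cadlag function of finite variation norm has a representation $f=\int\phi_u\,d\mu_f(u)$, and $\|f\|_v$ is the total variation of the signed measure $\mu_f$ (Gill et al., 1995; van der Laan, 2015). This may be taken as the definition. A product of orthant indicators is an orthant indicator, so

$$\|f\|_\infty\le\|f\|_v,\qquad \|fg\|_v\le\|f\|_v\|g\|_v.$$

On the sample, the $\phi_u$ give at most $(n+1)^d$ distinct vectors. The unit ball of $\|\cdot\|_v$ restricts to their absolutely convex hull.

**Models:** Fix $\delta\in(0,1/4]$ and $B\ge1$. For a class $\mathcal W$ of covariate distributions and $M_G\in[1,\infty]$, let

$$\mathcal M(\mathcal W,M,M_G)=\{P:\ \Lambda\in\mathcal W,\ \ \bar G\ge\delta,\ \ \|\bar Q\|_v\le M,\ \ \|\bar G\|_v\le M_G\}.$$

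When $M_G=\infty$, any measurable $\bar G\ge\delta$ is allowed. Let $\mathcal W_{\rm prod}$ consist of the distributions with density at most $B$ with respect to some product probability measure. That measure is unknown, and its marginals may be discrete or continuous.

**Asymptotic conventions:** The quantities $d\ge2$, $M$ and $M_G$ may depend on $n$. Throughout, $1\le M\le d^{c_0}$ for a constant $c_0$. Define

$$\theta_n=\frac{\log n}{\log n^*}=\frac{\log n}{\log d\cdot\log_2(dM^2)}.$$

If $\liminf\theta_n>0$, then $\log(dM)=O(\sqrt{\log n})$. Constants $C$ depend only on $\delta,B,c_0$.

All $O_P$ and $o_P$ statements hold along every sequence of distributions in the models, and hence uniformly. An estimator $\psi_n$ is *uniformly efficient* if $\psi_n-\psi_0=P_nD^*(P_0)+o_P(n^{-1/2})$. A sequence $r_n$ is a *lower bound* for the model if

$$\liminf_n\ \inf_{\psi_n}\ \sup_{P\in\mathcal M}P^n\big(|\psi_n-\Psi(P)|\ge r_n\big)\ge\tfrac12.$$

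**Width:** We say that $\Lambda$ has *width at most $\eta$ in dimension $N$* if there is a subspace of $L^2(\Lambda)$, of dimension at most $N$, from which every $\phi_u$ has distance at most $\eta$.

## 3 Approximating the indicator basis functions by a linear space

**Lemma 1.** *For every integer $k\ge1$, every $\Lambda\in\mathcal W_{\rm prod}$ has width at most $(4B\,2^{-k})^{1/2}$ in dimension*

$$N_k=\{11(d+k)(1+\log(1+d))\}^k.$$

**Proof:** First let $\Lambda$ be uniform. Put $T(t)=k\log(1+dt/k)$. For $l\ge1$, partition $[0,1]$ according to the value of $\lfloor4^lT(t)\rfloor$. For $l=0$, use the trivial partition. These partitions are nested, and the $l$-th has at most $4^lK$ cells, where $K=1+k\log(1+d)$.

Let $x(t)=1/d+t/k$. Since $1/T'(t)=x(t)=e^{T(t)/k}/d$, the cell at level $l\ge1$ containing $t$ has length at most $2\cdot4^{-l}x(t)$.

Let $E_l$ be conditional expectation given the $l$-th partition. Put $D_0=E_0$ and $D_l=E_l-E_{l-1}$. The function $f_t=I(\cdot\ge t)$ is constant on all cells but one, where its conditional variance is at most $1/4$. For $l\ge2$ this gives

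$$\|D_lf_t\|^2\le\|f_t-E_{l-1}f_t\|^2\le2\cdot4^{-l}x(t).$$

Also $\|D_0f_t\|^2=(1-t)^2$ and $\|D_1f_t\|^2\le t(1-t)$. Therefore

$$\sum_{l\ge0}2^l\|D_lf_t\|^2\le(1-t)^2+2t(1-t)+x(t)\le1+x(t).\tag{1}$$

Let $V$ be the orthogonal sum of the ranges of $D_{l_1}\otimes\cdots\otimes D_{l_d}$ over $l_1+\cdots+l_d\le k$. Its dimension is at most $\binom{d+k}{k}(4K)^k\le N_k$.

If $\sum_ju_j>k$, then $\|\phi_u\|^2\le e^{-k}$, and we approximate $\phi_u$ by zero. Otherwise, multiplying (1) over the coordinates gives

$$\operatorname{dist}^2(\phi_u,V)\le2^{-k-1}\prod_j\{1+x(u_j)\}\le e^2\,2^{-k-1}\le4\cdot2^{-k}.$$

Under a general product measure, write $W_j=F_j^{-1}(U_j)$ with $U$ uniform. Each $\phi_u(W)$ almost surely equals an orthant indicator of $U$. Taking conditional expectations given $W$ increases neither the error nor the dimension. Finally, a density bounded by $B$ multiplies squared errors by at most $B$. □

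## 4 One-step TMLE with balancing weights

### 4.1 The estimator

**Initial estimators:** Let $\bar Q_n$ minimize $P_nA(Y-f)^2$ over $\|f\|_v\le M$. If $M_G<\infty$, let $\bar G_n$ be a minimizer of $P_n(A-f)^2$ over $\|f\|_v\le M_G$, truncated to $[\delta,1]$. If $M_G=\infty$, set $\bar G_n=1$. Ties are broken by a fixed measurable rule.

**Weights:** For $H\in\mathbb R^n$, define the imbalance

$$\Delta_n(H)=\sup_u|P_n(AH-1)\phi_u|=\sup_{\|f\|_v\le1}|P_n(AH-1)f|.$$

Let $H_n$ minimize

$$J_n(H)=P_nA(H-1/\bar G_n)^2+nM^2\Delta_n(H)^2\quad\text{subject to }P_nAH=1.\tag{2}$$

This convex problem determines $AH_n$ uniquely and does not involve the outcomes. If no unit is treated, an event of vanishing probability, the estimator is defined arbitrarily.

**Targeting step:** Minimize the weighted loss $P_nAH_n(Y-\bar Q_n-t)^2$ over $t\in\mathbb R$. The solution is $t_n=P_nAH_n(Y-\bar Q_n)$. The TMLE is

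$$\psi_n^*=P_n(\bar Q_n+t_n).$$

The estimator uses neither the covariate distribution nor the space of Lemma 1.

### 4.2 Efficiency of the one-step TMLE

We use the following condition on the covariate distributions.

**Condition (W):** We have $dM=n^{o(1)}$. There are a constant $\varepsilon\in(0,1)$ and numbers $\eta_n$ with $n^{-o(1)}\le\eta_n\le1$ such that, for large $n$, every $\Lambda\in\mathcal W$ has width at most $\eta_n$ in dimension $n^{1-\varepsilon}$.

**Lemma 2.** *Under (W), there are weights $H^0$, satisfying $P_nAH^0=1$ with probability tending to one, such that*

$$\|A(H^0-1/\bar G_0)\|_n=O_P(\eta_n),\qquad\Delta_n(H^0)=O_P\big(\eta_n\sqrt{d\log n/n}\big).$$

**Proof:** Let $\xi=1-A/\bar G_0$. Given the covariates, the $\xi_i$ are independent, centered and bounded by $1/\delta$. Let $\Pi_n$ be the empirical orthogonal projection onto the space supplied by Lemma 6 in the appendix. It depends only on the covariates. For $\|f\|_v\le1$,

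$$P_n\xi f\le\|\Pi_n\xi\|_n\|f\|_n+\max_u|P_n\xi(\phi_u-\Pi_n\phi_u)|.$$

Since $\Pi_n$ has rank at most $n^{1-\varepsilon}$, we have $E\|\Pi_n\xi\|_n^2\le Cn^{-\varepsilon}$. By Lemma 6, all residuals $\phi_u-\Pi_n\phi_u$ have empirical norm at most $3\eta_n$ with probability tending to one. There are at most $(n+1)^d$ of them. By Hoeffding's inequality, the maximum is $O_P(\eta_n\sqrt{d\log n/n})$.

Lemma 7 gives $\|f\|_n\le C\|Af\|_n+C\sqrt{d\log^3n/n}$ for all $\|f\|_v\le1$, with probability tending to one. Since $n^{-\varepsilon/2}\log n=o(\eta_n)$, we conclude that

$$P_n\xi f\le\rho_n\|Af\|_n+\tau_n\quad\text{for all }\|f\|_v\le1,$$

where $\rho_n=O_P(n^{-\varepsilon/2})$ and $\tau_n=O_P(\eta_n\sqrt{d\log n/n})$. The minimax theorem for compact convex subsets of $\mathbb R^n$ now gives

$$\min_{\|h\|_n\le\rho_n}\ \max_{\|f\|_v\le1}P_n(\xi-Ah)f=\max_{\|f\|_v\le1}\{P_n\xi f-\rho_n\|Af\|_n\}\le\tau_n.$$

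For a minimizer $h$, the weights $H=1/\bar G_0+h$ thus satisfy $\Delta_n(H)\le\tau_n$.

Set $H^0=H+c$, where $c=P_n(1-AH)/P_nA$. As $\phi_0=1$, we have $|c|P_nA\le\tau_n$, and hence $\Delta_n(H^0)\le2\tau_n$. Also $P_nA\ge\delta/2$ with probability tending to one, so $\|h\|_n+|c|=O_P(\eta_n)$. □

**Theorem 1.** *Under (W), on $\mathcal M(\mathcal W,M,M_G)$,*

$$\sqrt n\,\big|\psi_n^*-\psi_0-P_nD^*(P_0)\big|=O_P\Big(\|\bar G_n-\bar G_0\|_n+M\eta_n\sqrt{d\log n}\Big).\tag{3}$$

*This also holds if $\bar G_n$ is replaced by any estimator with values in $[\delta,1]$ that is computed from $(W_i,A_i)_{i\le n}$.*

*Suppose further that $M\eta_n\sqrt{d\log n}\to0$. Then $\psi_n^*-\psi_0=O_P(n^{-1/2})$ for every $M_G$. If $M_G\le n^a$ for a constant $a<1/2$, then $\psi_n^*$ is uniformly efficient.*

**Proof:** By Lemma 2,

$$J_n(H_n)\le J_n(H^0)=O_P\big(\|\bar G_n-\bar G_0\|_n^2+M^2\eta_n^2d\log n\big).$$

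Both $\|A(H_n-1/\bar G_0)\|_n$ and $\sqrt n\,M\Delta_n(H_n)$ therefore have the order stated in (3). We have the identity

$$\psi_n^*-\psi_0-P_nD^*(P_0)=P_nA(H_n-1/\bar G_0)(Y-\bar Q_0)-P_n(AH_n-1)(\bar Q_n-\bar Q_0).$$

Given all $(W_i,A_i)$, the first term is centered and has variance at most $\|A(H_n-1/\bar G_0)\|_n^2/n$. The second is at most $2M\Delta_n(H_n)$ in absolute value. This proves (3). Root-$n$ consistency follows because $D^*(P_0)$ and $\bar G_n-\bar G_0$ are bounded.

Let $\tilde G_n$ be the propensity fit before truncation. Its empirical risk is no larger than that of $\bar G_0$. Hence

$$\|\bar G_n-\bar G_0\|_n^2\le\|\tilde G_n-\bar G_0\|_n^2\le4M_G\max_u|P_n(A-\bar G_0)\phi_u|=O_P\big(M_G\sqrt{d\log n/n}\big),$$

by Hoeffding's inequality given the covariates. This is $o_P(1)$ when $M_G\le n^a$ and $a<1/2$. □

**Confidence intervals:** The last argument also gives $\|A(\bar Q_n-\bar Q_0)\|_n=o_P(1)$, and Lemma 7 then gives $\|\bar Q_n-\bar Q_0\|_n=o_P(1)$. In the efficient case, the estimated influence curve is thus consistent in $\|\cdot\|_n$. By the Lindeberg theorem, the Wald interval has uniformly correct asymptotic coverage wherever the variance of $D^*(P_0)$ is bounded away from zero.

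## 5 Lower bounds

In this section $\theta_n\to\theta\in(0,1)$, the covariates are uniform, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to Lebesgue measure. Fix $\varepsilon\in(0,1/8]$ and put

$$k=\lceil(1+3\varepsilon)\log n/\log d\rceil.$$

Both $k$ and $\log d$ are of order $\sqrt{\log n}$. In particular, $d$ grows faster than every power of $\log n$, and

$$dMk^k=n^{o(1)},\qquad d^k\ge n^{1+3\varepsilon},\qquad2^k=(dM^2)^{(1+3\varepsilon)\theta+o(1)}.\tag{4}$$

Inequalities in this section are asserted for large $n$.

### 5.1 Confounding that cannot be detected

Let $z,z'$ be independent and uniform on a finite set. For some $p\in(0,1)$, let $\alpha_z$ and $\beta_z$ be functions of $(I(w_j\ge p))_{j\le d}$ with integral zero. For $\iota\in\{0,1\}$, put $\gamma_z=\alpha_z+\iota\beta_z$. The function $\beta_z$ will perturb $\bar G$, and $\gamma_z$ will perturb $\bar Q$. With $C_0=300$, define

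$$R(z,z')=C_0n\langle\beta_z,\beta_{z'}\rangle.$$

We regard such a kernel as the operator $f\mapsto E_{z'}R(\cdot,z')f(z')$.

**Lemma 3.** *Let $s$ be a positive integer. Suppose that, uniformly in $z$:*

1. *$s\le n^{1/2+\varepsilon+o(1)}$, $\ \|\alpha_z\|_v\le n^{-1/2-\varepsilon+o(1)}$ and $\|\beta_z\|_v\le n^{-1/2+o(1)}$;*
2. *$s\|\gamma_z\|_v\le M/4$ and $s\|\beta_z\|_v\le M_G/2$;*
3. *$E\,R^2e^{|R|}\le n^{-1-3\varepsilon+o(1)}$;*
4. *either all $\alpha_z$ vanish, or the largest eigenvalue of $R$ is at most $n^{-1-3\varepsilon+o(1)}$.*

*Then $s\,|E\langle\beta_z,\gamma_z\rangle|$ is a lower bound for $\mathcal M(\{\mathrm{uniform}\},M,M_G)$.*

**Proof:** *Step 1: a chain of mixtures.* Let $\kappa(w)=E_z\beta_z(w)\gamma_z(w)$. Draw independent copies $z_1,\dots,z_s$ of $z$ and independent fair signs $\sigma_1,\dots,\sigma_s$. For $0\le j\le s$, set

$$\bar G^{(j)}=\tfrac12+\sum_{l\le j}\sigma_l\beta_{z_l},\qquad\bar Q^{(j)}=\tfrac12+\sum_{l\le s}\sigma_l\alpha_{z_l}+\sum_{l\le j}(\iota\sigma_l\beta_{z_l}-2\kappa).$$

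Truncate both functions to $[1/4,3/4]$, and set $Y=0$ when $A=0$. Let $\mathbb P_j$ be the resulting mixture distribution of the sample.

By conditions 1 and 2, $s\|\kappa\|_v\le n^{-1/2+o(1)}$. Before truncation, therefore, $\|\bar Q^{(j)}\|_v\le M$ and $\|\bar G^{(j)}\|_v\le M_G$.

At each $w$, the squared coefficients of the random signs sum to at most $n^{-1/2+\varepsilon+o(1)}$. Apply Hoeffding's inequality and a union bound over the $2^d$ indicator patterns. With probability at least $1-\exp(-n^{1/8-o(1)})$, both functions are within $n^{-1/8}$ of $1/2$ everywhere. The same holds after deleting the terms with any one index $l$.

Outside an event of vanishing probability, there is thus no truncation and the distributions belong to the model. The target then equals $1/2$ for $j=0$, and $1/2-2sE\langle\beta_z,\gamma_z\rangle$ for $j=s$. An estimator with error less than half this difference distinguishes the two mixtures. It suffices to prove that $\mathrm{TV}(\mathbb P_{j-1},\mathbb P_j)=o(1/s)$ uniformly in $j$.

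*Step 2: one link of the chain.* Condition on $(z_l,\sigma_l)_{l\ne j}$. Let $G,Q$ be the functions above with the terms of index $j$ deleted, and let $P$ be the corresponding distribution of one observation. By Step 1, we may assume that $G$ and $Q$ are within $n^{-1/8}$ of $1/2$. Restoring the deleted terms then causes no truncation.

For $x=(x_1,x_2,x_3)\in(L^2)^3$, put

$$\ell(x)=Gx_1+(Q-2\kappa+\iota G)x_2+x_3.$$

Define a function $Tx$ of one observation by

$$Tx=-\frac{(1-A)\,x_2}{1-G}+\frac{AY\,\ell(x)}{GQ}+\frac{A(1-Y)\{x_2-\ell(x)\}}{G(1-Q)}.$$

It has mean zero under $P$. All denominators are at least $1/16$, and Cauchy–Schwarz gives $P(Tx)^2\le C_0\|x\|^2$.

Write $(z,\sigma)=(z_j,\sigma_j)$ and $\chi_z=\beta_z\gamma_z-2G\kappa$, and let

$$x=(\sigma\alpha_z,\sigma\beta_z,\chi_z),\qquad y=(\sigma\alpha_z,0,0).$$

We have $(G+\sigma\beta_z)(Q+\sigma\gamma_z-2\kappa)=GQ+\ell(x)$. The likelihood ratio of one observation relative to $P$ is therefore $1+Tx$ in mixture $j$. In mixture $j-1$ it is $1+Ty$.

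Expand the products over observations. Terms involving different sets of observations are orthogonal. Taking expectations over $(z,\sigma)$, we obtain

$$\begin{aligned}
\big\|E(1+Tx)^{\otimes n}-E(1+Ty)^{\otimes n}\big\|_{L^2(P^n)}^2
&=\sum_{i=1}^n\binom ni\big\|T^{\otimes i}(Ex^{\otimes i}-Ey^{\otimes i})\big\|^2\\
&\le\sum_{i\ge1}\frac{(C_0n)^i}{i!}\big\|Ex^{\otimes i}-Ey^{\otimes i}\big\|^2\\
&=Ee^{C_0n\langle x,x'\rangle}-Ee^{C_0n\langle y,y'\rangle}.
\end{aligned}$$

Here primes denote an independent copy, and we used $\langle x,y'\rangle=\langle y,y'\rangle$.

Let $R_\alpha=C_0n\langle\alpha_z,\alpha_{z'}\rangle$ and $R_\chi=C_0n\langle\chi_z,\chi_{z'}\rangle$. Averaging over the signs shows that the squared conditional total variation distance is at most

$$E\{\cosh(R_\alpha+R)\,e^{R_\chi}-\cosh R_\alpha\}.\tag{5}$$

*Step 3: bounding (5).* Conditions 1 and 2 give

$$\|R_\alpha\|_\infty\le n^{-2\varepsilon+o(1)},\qquad\|R_\chi\|_\infty\le n^{o(1)}\min(s^{-2},n^{-1}).$$

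Moreover $E_z\chi_z=(1-2G)\kappa$, so

$$ER_\chi=C_0n\|(1-2G)\kappa\|^2\le s^{-2}n^{-1/4+o(1)}.$$

By Taylor's theorem, (5) is at most

$$E\{\cosh(R_\alpha)(e^{R_\chi}-1)\}+E\{R\sinh(R_\alpha)e^{R_\chi}\}+C\,E\,R^2e^{|R|}.$$

The first term is at most

$$ER_\chi+C\|R_\chi\|_\infty\big(\|R_\alpha\|_\infty^2+\|R_\chi\|_\infty\big)=o(s^{-2}).$$

The second term vanishes if all $\alpha_z$ do. Otherwise, $\sinh(R_\alpha)e^{R_\chi}$ is a positive semidefinite kernel by the Schur product theorem, and its trace is at most one. The second term is thus at most the largest eigenvalue of $R$.

By conditions 3 and 4, the last two terms are at most $n^{-1-3\varepsilon+o(1)}=o(s^{-2})$. All these bounds are uniform in $j$ and in the values conditioned on. □

### 5.2 A least favorable family

We need perturbations that retain the interactions of order $k$ of an orthant indicator, have no lower order interactions, and have moderate variation norm. A finite difference provides them.

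**Lemma 4.** *Suppose $M_G\ge n^a$ for a constant $a>0$. For every $\varepsilon'>0$, the sequence $n^{-1/2}(dM^2)^{(1-\theta)/2-\varepsilon'}$ is a lower bound for $\mathcal M(\{\mathrm{uniform}\},M,M_G)$.*

**Proof:** *Step 1: the orthants.* Take $\varepsilon<a$, and fix an integer $q\ge2$. Form $m=\lfloor d/q\rfloor$ disjoint blocks of $q$ coordinates, and put $p=k/(2m)$.

Let $I_{i,c}$ indicate that coordinate $c$ of block $i$ is at least $p$. Let $\bar I_i$ be the average of these indicators over the block, and let $e_{i,c}=I_{i,c}-\bar I_i$. For $z\in\{1,\dots,q\}^m$ and $\rho\in[0,1]$, define

$$\Phi_{z,\rho}=\prod_{i=1}^m(\bar I_i+\rho e_{i,z_i})=\sum_{j=0}^m\rho^j\Phi_z^{(j)}.$$

Each factor is a convex combination of orthant indicators, so $\|\Phi_{z,\rho}\|_v\le1$. The function $\Phi_z=\Phi_{z,1}$ is itself an orthant indicator.

Put

$$a_0=(1-p)^2+\frac{p(1-p)}q,\qquad a_1=p(1-p)\Big(1-\frac1q\Big),\qquad\zeta_i=\frac{qI(z_i=z_i')-1}{q-1}.$$

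The $\zeta_i$ are independent, centered and bounded by one. Direct calculation gives $\|\bar I_i\|^2=a_0$, $\langle\bar I_i,e_{i,c}\rangle=0$ and $\langle e_{i,z_i},e_{i,z_i'}\rangle=a_1\zeta_i$. It follows that $\Phi_z^{(j)}$ and $\Phi_{z'}^{(j')}$ are orthogonal for $j\ne j'$, and that

$$F(x):=\sum_jx^j\langle\Phi_z^{(j)},\Phi_{z'}^{(j)}\rangle=\prod_{i=1}^m(a_0+xa_1\zeta_i).\tag{6}$$

Let $v_j=\|\Phi_z^{(j)}\|^2=\binom mja_0^{m-j}a_1^j$. Since $k^2/m\to0$, Stirling's formula gives

$$v_k\ge\binom mkp^k(1-p)^{2m}\Big(1-\frac1q\Big)^k\ge\frac1{3\sqrt k}\Big(\frac{q-1}{2q}\Big)^k\ge5^{-k}.\tag{7}$$

*Step 2: removing the low order interactions.* With $\tau=k^{-2}$, let

$$h_z=\frac1{k!\,\tau^k}\sum_{i=0}^k(-1)^{k-i}\binom ki\Phi_{z,i\tau}=\sum_{j\ge k}c_j\Phi_z^{(j)}.$$

Here $c_j=\tau^{j-k}S(j,k)$, where $S(j,k)$ is the Stirling number of the second kind. It is the complete homogeneous symmetric polynomial of degree $j-k$ evaluated at $1,\dots,k$, so $S(j,k)\le(1+\cdots+k)^{j-k}$. Hence $c_k=1$ and $0\le c_j\le1$. Therefore

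$$\int h_z=0,\qquad\|h_z\|_v\le(2k^2)^k,\qquad r^2:=\|h_z\|^2=\sum_jc_j^2v_j\ge v_k,\qquad\langle h_z,\Phi_z\rangle\ge r^2.$$

*Step 3: the correlation kernel.* Let $K(z,z')=\langle h_z,h_{z'}\rangle/r^2$. This kernel is positive semidefinite, is bounded by one, and has trace one. By (6),

$$K=r^{-2}\sum_{|U|\ge k}c_{|U|}^2\,a_0^{m-|U|}a_1^{|U|}\prod_{i\in U}\zeta_i,$$

where $U$ ranges over sets of blocks. The kernel $\prod_{i\in U}\zeta_i$ is $(q-1)^{-|U|}$ times the projection onto the Hoeffding component indexed by $U$. These projections are mutually orthogonal. Since $a_0\le1$ and $a_1\le p$, (4) and (7) give

$$EK^2\le\lambda_{\max}(K)\le r^{-2}p^k\le n^{-1-3\varepsilon+o(1)}.\tag{8}$$

We also need an exponential moment. Put $X=5e\,2^{2/\theta}$, and suppose that the average $\bar\zeta$ of the $\zeta_i$ satisfies $|\bar\zeta|\le1/X$. Use $a_1/a_0\le k/m$ and $|1+y|\le\exp(\operatorname{Re}y+|y|^2/2)$. On the complex circle $|x|=X$ they give

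$$|F(x)|\le\exp\{k+X^2k^2/(2m)\}\le2e^k.$$

Cauchy's estimate for the coefficients of $F$, together with $k\ge\theta_n\log_2d$, yields

$$|K|\le5^k\sum_{j\ge k}2e^kX^{-j}\le4(5e/X)^k\le1/d.$$

Let $t=m/(4X^2)$. By Hoeffding's inequality, $|\bar\zeta|>1/X$ has probability at most $2e^{-2t}$. Since $t\le d$ and $t/\log n\to\infty$,

$$E\,K^2e^{t|K|}\le e\,EK^2+2e^{-t}\le n^{-1-3\varepsilon+o(1)}.\tag{9}$$

*Step 4: applying Lemma 3.* Take $\iota=0$ and

$$s=\lceil n^{1/2+\varepsilon}\rceil,\qquad\alpha_z=\frac M{8s}\Big(\Phi_z-\int\Phi_z\Big),\qquad\beta_z=\sqrt{\frac t{C_0n}}\ \frac{h_z}r.$$

Conditions 1 and 2 follow from (4), (7) and $\varepsilon<a$. Since $R=tK$ and $t=n^{o(1)}$, conditions 3 and 4 follow from (8) and (9). The resulting lower bound is

$$s\langle\beta_z,\alpha_z\rangle\ge\frac M8\sqrt{\frac{t\,v_k}{C_0n}}\ge n^{-1/2}(dM^2)^{\frac12\left\{1-(1+3\varepsilon)\theta\log_2\frac{2q}{q-1}\right\}-o(1)}.$$

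Choose $\varepsilon$ small and $q$ large. □

### 5.3 A common bound on both variation norms

**Lemma 5.** *Suppose $M_G\ge M$. For every $\varepsilon'>0$, the sequence $n^{-1/2}(dM^2)^{(1-3\theta)/2-\varepsilon'}$ is a lower bound for $\mathcal M(\{\mathrm{uniform}\},M,M_G)$.*

**Proof:** Form $k$ disjoint groups, each consisting of $m=\lfloor d/(2k)\rfloor$ pairs of coordinates. Choose $p$ with $(1-p)^m=1/2$. Let $z$ select one coordinate from each pair.

Let $\Phi_{z,l}^+$ indicate that all selected coordinates in group $l$ are at least $p$. Define $\Phi_{z,l}^-$ in the same way from the unselected coordinates. Put

$$h_z=\prod_{l=1}^k\sqrt2\,(\Phi_{z,l}^+-\Phi_{z,l}^-).$$

Then $\int h_z=0$, $\|h_z\|=1$ and $\|h_z\|_v\le8^{k/2}$.

Let $\bar\zeta_l$ be the fraction of pairs in group $l$ on which $z$ and $z'$ agree, minus the fraction on which they differ. Counting shared coordinates gives

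$$K(z,z'):=\langle h_z,h_{z'}\rangle=\prod_{l=1}^k\sqrt2\,\big(2^{\bar\zeta_l/2}-2^{-\bar\zeta_l/2}\big).$$

As a function of $\bar\zeta_l$, each factor is odd, convex on $[0,1]$, and equal to one at one. Thus $|K|\le\prod_l|\bar\zeta_l|\le\sum_l\bar\zeta_l^2$, since $k\ge2$.

The $\bar\zeta_l$ are independent averages of $m$ fair signs. The even moments of $\sqrt m\,\bar\zeta_l$ are at most those of a standard normal variable. With $t=m/4$, it follows that

$$E\,K^2e^{t|K|}\le\prod_lE\,\bar\zeta_l^2e^{m\bar\zeta_l^2/4}\le(3/m)^k\le n^{-1-3\varepsilon+o(1)}.$$

Apply Lemma 3 with $\iota=1$, $\alpha_z=0$ and

$$\beta_z=bh_z,\qquad b=\sqrt{t/(C_0n)},\qquad s=\big\lfloor M/(4b\,8^{k/2})\big\rfloor=n^{1/2+o(1)}.$$

Its conditions hold by (4) and the preceding display. The lower bound is

$$sb^2=n^{-1/2}(dM^2)^{\{1-3(1+3\varepsilon)\theta\}/2+o(1)}.$$

Choose $\varepsilon$ small. □

## 6 The critical sample size

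**Theorem 2.** *Consider $\mathcal M(\mathcal W_{\rm prod},M,M_G)$, and let $\theta_n\to\theta\in(0,\infty]$.*

**(a)** *If $\theta>1$, then $\psi_n^*-\psi_0=O_P(n^{-1/2})$ for every $M_G\le\infty$. If in addition $M_G\le n^a$ for some $a<1/2$, then $\psi_n^*$ is uniformly efficient.*

**(b)** *If $\theta<1$ and $M_G\ge n^a$ for some $a>0$, then the minimax error is*

$$n^{-1/2}(dM^2)^{(1-\theta)/2+o(1)}.$$

*That is, for every $\varepsilon'>0$, the sequence $n^{-1/2}(dM^2)^{(1-\theta)/2-\varepsilon'}$ is a lower bound, and*

$$\psi_n^*-\psi_0=O_P\big(n^{-1/2}(dM^2)^{(1-\theta)/2+\varepsilon'}\big).$$

**(c)** *If $\theta<1/3$, then no estimator is uniformly root-$n$ consistent, even when $M_G=M$.*

*The lower bounds remain true if the covariates are known to be uniform.*

**Proof:** For (a), apply Lemma 1 with

$$k=\lceil\log_2(dM^2\log^2n)\rceil\tag{10}$$

and $\eta_n^2=4B\,2^{-k}$. Both $k$ and $\log d$ are $O(\sqrt{\log n})$, so

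$$\log N_k\le k\{\log d+O(\log\log n)\}=\frac{\log n}{\theta_n}+o(\log n).$$

Thus (W) holds. Also $M^2\eta_n^2d\log n\le4B/\log n\to0$, and Theorem 1 applies.

For the upper bound in (b), take $k=\lfloor(1-2\varepsilon)\log n/\log d\rfloor$ with $\varepsilon$ small. For large $n$, we have $N_k\le n^{1-\varepsilon}$ and

$$\eta_n^2=4B\,2^{-k}=(dM^2)^{-(1-2\varepsilon)\theta+o(1)}.$$

Since $\log n=(dM^2)^{o(1)}$, the bound follows from (3). The lower bound in (b) is Lemma 4, and (c) follows from Lemma 5. □

**The critical dimension:** Fix $M$, and let $M_G=n^a$ with $0<a<1/2$. For every $\varepsilon>0$:

- If $\log_2d\le(1-\varepsilon)\sqrt{\log_2n}$, the TMLE is uniformly efficient.
- If $\log_2d\ge(1+\varepsilon)\sqrt{\log_2n}$, no estimator is uniformly root-$n$ consistent.

This follows from Theorem 2 by passing to subsequences. A lower bound persists in all larger dimensions, since irrelevant coordinates can be added.

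**The average causal effect:** Suppose also that $\bar G\le1-\delta$, and that the control regression has variation norm at most $M$. Applying the estimator to each arm gives the same upper bounds. The lower bounds carry over because their constructions keep the control regression at zero and $\bar G$ in $[1/4,3/4]$.

## 7 Examples: dependent covariates

Theorem 1 uses the covariate distribution only through its width. We give two further applications.

Let $\mathcal W_{\rm seq}$ consist of the distributions for which, for each $j$, the conditional Lebesgue density of $W_j$ given $W_1,\dots,W_{j-1}$ lies in $[1/B,B]$. Each covariate may depend on all the earlier ones, and the joint density may be exponentially large in $d$. Let $\mathcal W_{\rm all}$ be the class of all distributions on $[0,1]^d$.

**Theorem 3.** *The conclusions of Theorem 2(a) hold in each of the following cases.*

**(a)** *The class is $\mathcal W_{\rm seq}$, and $\liminf\theta_n$ exceeds a constant depending only on $B$ and $c_0$.*

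**(b)** *The class is $\mathcal W_{\rm all}$, and $d=o\{(\log n)^3/(\log\log n)^6\}$.*

**Proof:** Choose $k$ as in (10). Lemmas 8 and 9 give widths with $\eta_n^2=C2^{-k}$, so $M\eta_n\sqrt{d\log n}\to0$.

In case (a), the logarithm of the dimension is at most

$$Ck(k+\log d)\le C'\log n/\theta_n+o(\log n),$$

where $C'$ depends only on $B$ and $c_0$. In case (b), $k+\log d=O(\log\log n)$, so the logarithm of the dimension is $O\{d^{1/3}(\log\log n)^2\}=o(\log n)$. In both cases (W) holds and Theorem 1 applies. □

The class $\mathcal W_{\rm seq}$ contains the uniform distribution. By Lemma 5, its critical sample size is therefore also $d^{\Theta(\log(dM))}$ whenever $M_G\ge M$.

## 8 Discussion

For the covariate classes $\mathcal W_{\rm prod}$ and $\mathcal W_{\rm seq}$, a variation norm bound reduces the curse of dimensionality to a quasi-polynomial one, and no estimator can reduce it further. Efficient inference is possible with more covariates than any power of $\log n$. It is impossible with $d=n^c$ covariates for any $c>0$, even when both nuisance parameters have variation norm at most one.

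Three questions remain open. First, we have the exact constant when the variation bound on the propensity score is at least a small power of $n$. Under the common bound $M_G=M$, we locate the transition only within $1/3\le\theta\le1$. We also do not treat the window $\theta_n\to1$.

Second, for completely arbitrary covariate distributions and fixed $M$, our results place the critical dimension between $(\log n)^{3-o(1)}$ and $\exp\{O(\sqrt{\log n})\}$. By Theorem 1, a distribution-free analogue of Lemma 1 would close this gap.

Third, the results are statistical and asymptotic. The programs in Section 4 are convex, but they involve up to $(n+1)^d$ orthants. We do not claim that they can be solved in polynomial time when $d$ grows.

## References

L. Babai, P. Frankl, and J. Simon. Complexity classes in communication complexity theory. *Proceedings of FOCS*, 1986.

D. Barzilai. A distribution-free separation between learned and fixed features. arXiv:2610.25335, 2026.

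E. Ben-Michael, A. Feller, D.A. Hirshberg, and J.R. Zubizarreta. The balancing act in causal inference. arXiv:2110.14831, 2021.

A.F. Bibaut and M.J. van der Laan. Fast rates for empirical risk minimization over càdlàg functions with bounded sectional variation norm. arXiv:1907.09244, 2019.

I. Diakonikolas, D.M. Kane, and L. Ren. Faster algorithms for agnostically learning disjunctions and their implications. *Proceedings of COLT*, 2025.

J. Dick. Optimal polynomial tractability exponents for the inverse star discrepancy. arXiv:2607.23571, 2026.

J. Dick and F. Pillichshammer. The inverse of the star discrepancy of Korobov's $p$-sets depends quasi-polynomially on the dimension and the error. arXiv:2612.23944, 2026.

G. Even, O. Goldreich, M. Luby, N. Nisan, and B. Veličković. Efficient approximation of product distributions. *Random Structures and Algorithms*, 13, 1998.

B. Fang, A. Guntuboyina, and B. Sen. Multivariate extensions of isotonic regression and total variation denoising via entire monotonicity and Hardy–Krause variation. *Annals of Statistics*, 49, 2021.

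R.D. Gill, M.J. van der Laan, and J.A. Wellner. Inefficient estimators of the bivariate survival function for three models. *Annales de l'Institut Henri Poincaré*, 31, 1995.

S. Heinrich, E. Novak, G.W. Wasilkowski, and H. Woźniakowski. The inverse of the star-discrepancy depends linearly on the dimension. *Acta Arithmetica*, 96, 2001.

D.A. Hirshberg and S. Wager. Augmented minimax linear estimation. *Annals of Statistics*, 49, 2021.

D. Ki and A. Guntuboyina. What functions does XGBoost learn? arXiv:2601.05444, 2026.

J.M. Robins and Y. Ritov. Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Statistics in Medicine*, 16, 1997.

J.M. Robins, E. Tchetgen Tchetgen, L. Li, and A.W. van der Vaart. Semiparametric minimax rates. *Electronic Journal of Statistics*, 3, 2009.

M. Rudelson and R. Vershynin. On sparse reconstruction from Fourier and Gaussian measurements. *Communications on Pure and Applied Mathematics*, 61, 2008.

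N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. *Advances in Neural Information Processing Systems*, 23, 2010.

M.J. van der Laan. A generally efficient targeted minimum loss based estimator. U.C. Berkeley Division of Biostatistics Working Paper 343, 2015.

# Appendix

## A Empirical process results

**Grids:** Fix $\Lambda$ and an integer $J\ge1$. In coordinate $j$, group the thresholds $t\in[0,1]$ by the value of $\lfloor J\Lambda(W_j\ge t)\rfloor$. Keep one threshold from each group, including $t=0$. Let $\mathcal U_J$ be the product of these sets. It has at most $(J+1)^d$ points. Every $u$ has a representative $u'\in\mathcal U_J$ such that, for each $j$, the indicators $I(W_j\ge u_j)$ and $I(W_j\ge u_j')$ differ with probability at most $1/J$.

**Lemma 6.** *Under (W), there is a nonrandom space $V'$, depending on $\Lambda_0$ and of dimension at most $N=n^{1-\varepsilon}$, such that with probability tending to one,*

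$$\sup_u\ \inf_{v\in V'}\|\phi_u-v\|_n\le3\eta_n.$$

**Proof:** Let $V$ be the space given by (W). Let $(e_j)$ be an orthonormal basis of $V$, and let $\Pi$ be the projection onto $V$ in $L^2(\Lambda_0)$. Put

$$S=\Big\{\sum_je_j^2\le N/\eta_n^2\Big\},\qquad V'=\{I_Sv:v\in V\}.$$

By Markov's inequality, $\Lambda_0(S^c)\le\eta_n^2$. The residual $r_u=\phi_u-I_S\Pi\phi_u$ therefore satisfies $\Lambda_0r_u^2\le2\eta_n^2$. By Cauchy–Schwarz, $r_u^2\le4N/\eta_n^2$ everywhere. The multiplicative Chernoff bound gives

$$\Pr(\|r_u\|_n^2>4\eta_n^2)\le\exp\{-n\eta_n^4/(6N)\}=\exp(-n^{\varepsilon-o(1)}).$$

We can take a union bound over the $\exp(n^{o(1)})$ points of $\mathcal U_n$. For the remaining orthants, the Dvoretzky–Kiefer–Wolfowitz inequality gives

$$\sup_u\|\phi_u-\phi_{u'}\|_n^2\le\frac dn+2\sum_j\sup_t|(P_n-\Lambda_0)I(W_j\ge t)|=O_P(d/\sqrt n)=o_P(\eta_n^2).\qquad\square$$

The next lemma uses Maurey's sampling argument. Inequalities of this kind appear in Rudelson and Vershynin (2008) and Srebro et al. (2010).

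**Lemma 7.** *With probability $1-O(n^{-1}\log n)$, every $f$ with $\|f\|_v\le1$ satisfies*

$$\|f\|_n^2\le C\|Af\|_n^2+C\,d\log^3n/n.$$

**Proof:** Condition on the covariates, and let $t\in[n^{-1/2},1]$ be a power of two. On the sample, $f$ is a convex combination of the vectors $\pm\phi_u$. By Hoeffding's inequality, some average $\tilde f$ of $\lceil Ct^{-2}\log n\rceil$ such vectors is within $t/4$ of $f$ at all sample points.

The set $S=\{i:|\tilde f(W_i)|\ge3t/4\}$ satisfies

$$\{i:|f(W_i)|\ge t\}\subset S\subset\{i:|f(W_i)|\ge t/2\}.$$

It belongs to a family, determined by the covariates, whose cardinality has logarithm at most $Ct^{-2}d\log^2n$.

For fixed $S$, positivity gives $E\exp(-\sum_{i\in S}A_i)\le e^{-\delta|S|/2}$. By Markov's inequality and a union bound, with probability at least $1-1/n$ all sets in the family satisfy

$$\delta|S|/2\le\sum_{i\in S}A_i+Ct^{-2}d\log^2n.$$

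On this event, for every $f$,

$$t^2P_nI(|f|\ge t)\le Ct^2P_nAI(|f|\ge t/2)+Cd\log^2n/n.$$

Sum over the $O(\log n)$ values of $t$. The result follows from

$$f^2\le4\sum_tt^2I(|f|\ge t)+4/n,\qquad\sum_tt^2I(|f|\ge t/2)\le6f^2.\qquad\square$$

## B Width bounds for dependent covariates

Let $Z_u(w)=\sum_jI(w_j<u_j)$, so that $\phi_u=I(Z_u=0)$. The first bound uses truncated inclusion–exclusion, as in Even et al. (1998).

**Lemma 8.** *For every $k\ge1$, every $\Lambda\in\mathcal W_{\rm seq}$ has width at most $(4B\,2^{-k})^{1/2}$ in dimension $\exp\{Ck(k+\log d)\}$.*

**Proof:** Round each $u_j$ down to a multiple of $1/(d2^k)$. This changes $\phi_u$ by at most $(B2^{-k})^{1/2}$ in $L^2(\Lambda)$. For the rounded $u$, put $\lambda=\sum_ju_j$. Successive conditioning gives

$$\Lambda\phi_u\le e^{-\lambda/B},\qquad\Lambda\,8^{Z_u}\le e^{7B\lambda}.$$

If $\lambda>Bk$, approximate $\phi_u$ by zero. Otherwise use $\sum_{i\le L}(-1)^i\binom{Z_u}i$ with $L=\lceil12B^2k\rceil$. This equals $\phi_u$ when $Z_u\le L$, and its absolute value is always at most $2^{Z_u}$. Its squared error is therefore at most

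$$\Lambda\{4^{Z_u}I(Z_u>L)\}\le2^{-L}e^{7B^2k}\le2^{-k}.$$

All these approximations lie in the span of the products of at most $L$ of the $d^22^k$ indicators $I(w_j<t)$ with $t$ on the grid. There are at most $(1+d^22^k)^L$ such products. □

The second bound first reduces the range of $Z_u$ using sample points, and then applies a Chebyshev polynomial. The reduction goes back to Babai et al. (1986). Related combinations appear in learning theory (Diakonikolas et al., 2025; Barzilai, 2026).

**Lemma 9.** *For every $k\ge1$, every distribution $\Lambda$ on $[0,1]^d$ has width at most $(8\cdot2^{-k})^{1/2}$ in dimension $\exp\{Cd^{1/3}k(k+\log d)\}$.*

**Proof:** Put $J=d2^k$, $m=\lceil d^{1/3}\rceil$ and $s=\lceil2d/m\rceil$. At a cost of $2^{-k/2}$ in $L^2(\Lambda)$, we may take $u\in\mathcal U_J$. For $u,h\in\mathcal U_J$, let

$$E_{u,h}=\{w:\ w\ge u,\ Z_h(w)>s\}.$$

By Hoeffding's inequality, there is a list of $L\le C4^kd\log(J+1)$ points whose empirical measure $\nu$ is within $2^{-k}$ of $\Lambda$ on all these sets.

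Fix $u$, and start with $h$ equal to the largest point of $\mathcal U_J$. If $\nu(E_{u,h})>0$, draw $w^1,\dots,w^m,w$ independently from $\nu$ conditioned on $E_{u,h}$. Round $w^1,\dots,w^m$ down to the grid, and let $h'$ be the coordinatewise minimum of $h$ and the rounded points. Then $u\le h'\le h$.

The event $w_j<h_j'$ forces $w_j$ to be the strict minimum of $m+1$ exchangeable values. Thus $EZ_{h'}(w)\le d/(m+1)\le s/2$. By Markov's inequality, some choice of the $m$ points gives $\nu(E_{u,h'})\le\nu(E_{u,h})/2$.

After at most $k$ such steps, we have $h\ge u$ with $\Lambda(E_{u,h})\le2^{1-k}$. As $u$ varies, at most $(L+1)^{mk}$ different points $h$ arise.

Let $T_D$ be the Chebyshev polynomial of degree $D=\lceil\sqrt s\rceil$, and put

$$\pi(x)=\left\{T_D\Big(\frac{s-x}{s-1}\Big)\Big/\,T_D\Big(\frac s{s-1}\Big)\right\}^k.$$

Then $\pi(0)=1$. Since $T_D(1+y)\ge1+D^2y$ for $y\ge0$, we have $|\pi|\le2^{-k}$ on $[1,s]$. Also $Z_u\le Z_h$. The function $I(Z_h\le s)\,\pi(Z_u)$ therefore approximates $\phi_u$ with squared error at most $4^{-k}+2^{1-k}\le3\cdot2^{-k}$.

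Each approximation is a linear combination of functions $I(Z_h\le s)$ multiplied by at most $kD$ threshold indicators from the grid. The dimension of their span has logarithm at most

$$mk\log(L+1)+kD\log\{1+d(J+1)\}\le Cd^{1/3}k(k+\log d).$$

Adding the initial grid error gives the width $(1+\sqrt3)\,2^{-k/2}\le(8\cdot2^{-k})^{1/2}$. □
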